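# Rao and Teh's algorithm on large trees: fast convergence for typical observations of the leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao and Teh's sampler for hidden Markov jump processes and continuous time Bayesian networks (CTBNs) is known to be geometrically ergodic. We determine, up to subpolynomial factors, how its rate depends on the size $N$ of a model indexed by a tree. The tree is regular, or a supercritical Galton–Watson tree with bounded positive offspring numbers. Local parameters are drawn independently from a finite set, the last generation is observed, and the data come from the model. Under irreducibility and boundedness assumptions, two results hold with high probability. The sampler for a jump process running along the branches has spectral gap $N^{-o(1)}$. The Gibbs sampler for a CTBN on the tree, with a fixed horizon and a positive Markov initial law, mixes in $N^{1+o(1)}$ node updates from any start with $N^{o(1)}$ jumps per node. No weak dependence is assumed, and for unfavourable data both samplers can be slower by a power of $N$. The proofs rest on an entropy inequality which also gives $N^{1+o(1)}$ mixing of Glauber dynamics for every positive finite-state Markov chain on these trees, with boundary condition sampled from the chain.

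## 1. Introduction

A Markov jump process (MJP) on a finite set is the standard model of a trait evolving along a phylogeny. A continuous time Bayesian network (CTBN) is a system of such processes interacting along the arrows of a graph (Nodelman, Shelton and Koller, 2002). In both settings one observes part of the system and wants to sample the rest from the posterior. The algorithm of Rao and Teh (2012, 2013) does this without discretizing time or exponentiating matrices. Irvahn and Minin (2014) carried it over to phylogenies.

Miasojedow and Niemiro (2016a,b) proved that the algorithm is geometrically ergodic on an interval and for CTBNs. Zhang and Rao (2021) treated a variant with unknown parameters. These results keep the model and the evidence fixed. In the proof for CTBNs, the minorization constant depends on the evidence and is exponentially small in the number of nodes. It is thus left open whether the algorithm remains usable when the model is large.

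On trees there is a known obstacle. For the Ising model with free boundary, the single-site Gibbs sampler (Glauber dynamics) slows down by a power of the size once the interaction exceeds the Kesten–Stigum threshold (Berger et al., 2005). Fast convergence has been proved up to thresholds of this kind (Berger et al., 2005; Ding, Lubetzky and Peres, 2010; Sly and Zhang, 2017). Beyond them it is known for special boundary conditions. Martinelli, Sinclair and Weitz (2004) treat the Ising model with all leaves equal to $+1$. Blanca et al. (2020) and Chen et al. (2026) treat Potts models with monochromatic leaves, for Swendsen–Wang dynamics and for Poisson trees respectively. Statistical data, however, form a disordered boundary condition, and slowly evolving traits lie beyond the threshold.

We show that the obstacle disappears when the leaves are observed and the observations come from the model. For the trees of Section 2, with $N$ hidden vertices and mean offspring number above one, the following statements hold with high probability.

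- Under the assumptions of Miasojedow and Niemiro (2016b), Rao and Teh's algorithm for an MJP on the tree has spectral gap $N^{-o(1)}$ (Theorem 1).
- Glauber dynamics for the posterior of any positive finite-state Markov chain on the tree mixes in $N^{1+o(1)}$ updates (Corollary 3).
- For a CTBN on the tree, with a fixed horizon, a positive Markov initial law and analogous assumptions, the Gibbs sampler mixes in $N^{1+o(1)}$ updates from any start with $N^{o(1)}$ jumps per node (Theorem 10).

Neither weak interaction, symmetry, monotonicity nor reversibility of the model is needed. The restriction to typical data cannot be dropped, and even for typical data the gap can tend to zero (Proposition 9).

The proofs start from a simple fact, familiar from the reconstruction problem (Evans et al., 2000). The information that the $j$th generation carries about the root decreases in $j$, so it converges. Once the leaves are known, a distant intermediate generation therefore adds almost nothing. This comes with no rate and can fail at many vertices, but we show that the exceptional vertices are sparse on *every* path from the root. That is enough for a block factorization of entropy in the sense of Caputo and Parisi (2021). Our recursion over subtrees adapts that of Martinelli, Sinclair and Weitz (2004), who require a quantitative mixing condition at all vertices. The use of parallel blocks for a non-local sampler follows Blanca et al. (2020).

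The parameters of the model are known and correctly specified throughout. Our bounds are asymptotic in the size of the tree, with the state space, the intensities and the horizon fixed.

Section 2 defines the models and Section 3 recalls the algorithm. The main result is proved in Section 4, and CTBNs are treated in Section 5. We write $[i:j]=\{i,\dots,j\}$ and $\mathrm{KL}$ for relative entropy. Constants $c,C>0$ may change from line to line. They depend only on the model and on their subscripts.

## 2. Hidden Markov jump processes on trees

Fix $d\ge2$ and a probability distribution on a finite set of *types*. A type specifies a number of children in $[1:d]$ and the local parameters introduced below. Starting from a root $o$, give the vertices independent types with this distribution, and cut the resulting tree at generation $n$. A single type gives a regular tree.

Write $|v|$, $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the generation, parent and children of $v$. The hidden vertices are $\mathcal W=\{v:|v|<n\}$ and the observed ones are $\mathcal O=\{v:|v|=n\}$. Put $N=|\mathcal W|$, so that $n\le N\le d^n$. If the mean offspring number exceeds one, $n^{-1}\log N$ converges almost surely to a positive constant. A bound $e^{\varepsilon n}$, valid for every $\varepsilon>0$, then means $N^{o(1)}$.

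We first describe a general Markov chain on the tree. Let $E$ be a standard Borel space with a $\sigma$-finite measure $\lambda$. Each type specifies a Markov kernel $K(x,dy)=k(x,y)\lambda(dy)$. The variable $\sigma_o$ has a law $\nu$, which may depend on the type of $o$. Every other $\sigma_v$ is drawn from $K_v(\sigma_{\mathrm{pa}(v)},\cdot)$. We assume that for some measurable $\kappa:E\to[0,\infty)$, all types and all $x,x',y$,

$$
k(x,y)\le e^{\kappa(y)}k(x',y),\qquad C_p:=\sup_{\text{types},\,x}\int e^{p\kappa(y)}K(x,dy)<\infty\quad\text{for all }p\ge1. \tag{1}
$$

This holds whenever $E$ is finite and the kernels are strictly positive. The evidence is $Y=\sigma_{\mathcal O}$, and $\pi$ denotes the law of $\sigma_{\mathcal W}$ given the types and $Y$.

A statement holds **for typical data** if it holds with probability $1-O(e^{-n})$ when the types and $Y$ are generated as above. In the proofs we may therefore take $n$ large.

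For an *MJP on the tree*, let $\mathcal S$ be a finite set with at least two elements. The type of $v\ne o$ specifies the length $\ell>0$ of the branch from $\mathrm{pa}(v)$ to $v$, and intensities $Q(t;s,s')$ for $t\in[0,\ell]$. Put $Q(t;s)=\sum_{s'\ne s}Q(t;s,s')$. The process starts from $\nu$ and runs down the tree, continuing independently along the branches that leave a vertex. Let $X$ be its whole trajectory and $\sigma_v$ its state at $v$. The target $\Pi$ is the law of $X$ given the types and $Y=\sigma_{\mathcal O}$.

## 3. Dependent thinning and Rao and Teh's algorithm

Each type also specifies an instrumental intensity $R(t;s)$. On every branch we impose the conditions of Miasojedow and Niemiro (2016b):

1. $Q(t;s,s')\ge Q^{\min}(s,s')$ for $s\neq s'$, where $Q^{\min}$ is irreducible.
2. $Q(t;s)\le(1-\eta)R(t;s)$ for some $\eta>0$.
3. $R(t;s)\le r^{\max}<\infty$.

The transition matrix of each branch is then strictly positive, so $\sigma$ satisfies (1).

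Put $\tilde Q(t;s,s')=Q(t;s,s')$ for $s\ne s'$ and $\tilde Q(t;s,s)=R(t;s)-Q(t;s)$. A path $x$ on a branch, together with a finite set $T$ containing its jump times, has weight

$$
w(x,T)=\prod_{t\in T}\tilde Q\big(t;x(t-),x(t)\big)\,\exp\Big[-\int R(t;x(t))\,dt\Big]. \tag{2}
$$

Points of $T$ at which $x$ does not change are *virtual jumps*. The product of $\nu(\sigma_o)$ and the weights of all branches is a joint density for the MJP $X$ and a grid $T$.

> **Algorithm 1** (one step from $X$ to $X'$).
>
> **(V)** Sample a Poisson process $V$ on the tree with intensity $R(t;X(t))-Q(t;X(t))$. Let $T$ be the union of $V$ and the jump times of $X$.
>
> **(S)** Sample $X'$ from the conditional law of the trajectory given $T$ and $Y$, by filtering from the leaves and sampling from the root.

This is a two-component Gibbs sampler for the posterior of $(X,T)$. Its kernel $A$ is reversible and positive semidefinite on $L^2(\Pi)$, and

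$$
\mathrm{Gap}(A)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f(X)},\qquad \mathcal E(f)=\mathbb E\operatorname{Var}\big(f(X)\mid T\big), \tag{3}
$$

with all moments taken under the posterior. The chain converges in $L^2(\Pi)$ at the geometric rate $1-\mathrm{Gap}(A)$. The asymptotic variance of a sample average of $f$ is at most $2\operatorname{Var}f/\mathrm{Gap}(A)$.

We use Theorem 1 of Miasojedow and Niemiro (2016b). It states that on one bounded interval, under conditions 1–3, the algorithm is geometrically ergodic for any initial law and any finite set of observations at fixed times that is compatible with the model. Exact observations are allowed. A reversible geometrically ergodic chain has a positive gap (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). By (3), on a single branch with both end states fixed, the maximal correlation between the path and the grid is therefore less than one.

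## 4. Main result

**Theorem 1.** *Consider an MJP on the tree satisfying conditions 1–3. For every $\varepsilon>0$, for typical data,*

$$\mathrm{Gap}(A)\ge e^{-\varepsilon n}.$$

We deduce this from a property of the general model of Section 2. Let $\mu$ be a law on $E^{\mathcal W}$ with $\mathrm{KL}(\mu\|\pi)<\infty$. For disjoint $B,F\subset\mathcal W$ put

$$H(B\mid F)=\mathbb E_\mu\,\mathrm{KL}\big(\mu(\sigma_B\in\cdot\mid\sigma_F)\,\big\|\,\pi(\sigma_B\in\cdot\mid\sigma_F)\big).$$

The chain rule reads $H(B\cup B'\mid F)=H(B\mid F)+H(B'\mid B\cup F)$. By convexity, enlarging $F$ does not decrease $H(B\mid F)$, provided that it does not change the conditional law of $\sigma_B$ under $\pi$.

For an integer $h\ge1$, let the *block* $B_v$ consist of $v\in\mathcal W$ and its hidden descendants fewer than $h$ generations below it. Put $U_j=\bigcup_{|v|=j}B_v$. Under $\pi$, the blocks forming $U_j$ are conditionally independent given the variables outside $U_j$.

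**Theorem 2.** *Assume (1). For every $\varepsilon>0$ there is $h$ such that, for typical data and all $\mu$ with $\mathrm{KL}(\mu\|\pi)<\infty$,*

$$
\mathrm{KL}(\mu\|\pi)\le e^{\varepsilon n}\sum_{j=0}^{n-1}H(U_j\mid\mathcal W\setminus U_j). \tag{4}
$$

**Corollary 3.** *Let $E$ be finite, and let $\nu$ and the kernels be strictly positive. For every $\varepsilon>0$, for typical data, the uniform random scan Gibbs sampler for $\pi$ is within $1/4$ of $\pi$ in total variation after $Ne^{\varepsilon n}$ updates, from every initial state.*

We need several auxiliary results. For positive functions on $E$ define

$$\operatorname{osc}b=\log\frac{\sup b}{\inf b},\qquad D(b',b)=e^{\operatorname{osc}(b'/b)}-1,\qquad K^b(x,dy)=\frac{K(x,dy)\,b(y)}{Kb(x)}.$$

Fix a reference point $x_0\in E$. Note that $\operatorname{osc}Kb\le\operatorname{osc}b$. By (1) and Jensen's inequality,

$$
\frac{Kb(x)}{Kb(x')}=\int\frac{k(x,y)}{k(x',y)}\,\rho(dy)\in\Big[\frac1{\rho(e^\kappa)},\ \rho(e^\kappa)\Big],\qquad\text{where }\rho=K^b(x',\cdot). \tag{5}
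$$

**Lemma 4.** *Let $\operatorname{osc}b\le\Lambda$, $c_0=(\log C_{2d})/(2d)$ and $\alpha=e^{-2\Lambda}/C_1$. Then:*

*(a) $K^b(x,dy)\le e^{\Lambda}K(x,dy)$ and $K^b(x,dy)\le e^{\kappa(y)+\Lambda}K^b(x',dy)$ for all $x,x'$.*

*(b) $\operatorname{osc}Kb\le c_0+\Lambda/(2d)$.*

*(c) There is a probability measure $\psi$ with $K^b(x,\cdot)\ge\alpha\psi$ for all $x$.*

*(d) $D(Kb',Kb)\le(1-\alpha)D(b',b)$ for every $b'$ with finite oscillation.*

*Proof.* Part (a) follows from the definitions and (1). It gives $K^b(x',e^\kappa)\le(e^\Lambda C_{2d})^{1/(2d)}$, so (5) implies (b). It also gives $K^b(x,dy)\ge e^{-\kappa(y)-\Lambda}K^b(x_0,dy)$. By Jensen's inequality the right side has mass at least $\alpha$, which proves (c).

For (d), scale $\varphi=b'/b$ to have infimum one. The function $Kb'/Kb=K^b\varphi$ is at least one. By (c), its values lie in an interval of length $(1-\alpha)D(b',b)$. ∎

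Let $b_w^j(x)$ be the likelihood of the variables $j$ generations below $w$, given $\sigma_w=x$. Let $\hat b_w^j(x)$ be their likelihood given $\sigma_{\mathrm{pa}(w)}=x$. Thus

$$\hat b_w^0(x)=k_w(x,\sigma_w),\qquad b_w^j=\prod_{u\in\mathrm{ch}(w)}\hat b_u^{j-1},\qquad \hat b_w^j=K_wb_w^j\quad(j\ge1).$$

We omit the superscript when $j=n-|w|$. The functions $b_w$ and $\hat b_w$ depend only on the types and $Y$. The posterior $\pi$ is a Markov chain on the tree with kernels $K_w^{b_w}$. Write $\pi_w^x$ for the law these kernels give to the hidden part of the subtree of $w$ when $\sigma_{\mathrm{pa}(w)}=x$.

Let $L=\max_{w\in\mathcal O}\kappa(\sigma_w)$. Since $\mathbb P(L>\gamma n)\le d^nC_pe^{-p\gamma n}$ for every $p$, we have for each $\gamma>0$

$$
L\le\gamma n\quad\text{for typical data.} \tag{6}
$$

Induction from the leaves, using Lemma 4(b), gives

$$
\operatorname{osc}b_w\le\Lambda_i:=2dc_0+2^{\,i+1-n}dL\qquad(|w|=i<n). \tag{7}
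$$

From now on $\Lambda=2dc_0+1$ and $\alpha=e^{-2\Lambda}/C_1$. For typical data, $\Lambda_i\le\Lambda$ for all $i\le n-\sqrt n$.

Let $\mathbb P_x$ be the prior law of the types and variables in the uncut subtree of $w$ when $\sigma_{\mathrm{pa}(w)}=x$. This law is the same for all $w\neq o$.

**Lemma 5.** *For every $\delta>0$,*

$$\lim_{j\to\infty}\ \sup_{j'\ge j}\ \mathbb P_{x_0}\big(D(\hat b_w^j,\hat b_w^{j'})>\delta\big)=0.$$

*Proof.* Let $\mathcal F_j$ be generated by all the types in the subtree and by its variables at least $j$ generations below $w$. The law of $\sigma_w$ given $\mathcal F_j$ is $\rho_j=K_w^{b_w^j}(x_0,\cdot)$. Put $I_j=\mathbb E\,\mathrm{KL}(\rho_j\|K_w(x_0,\cdot))$.

The number $I_1$ is the mutual information between $\sigma_w$ and $\sigma_{\mathrm{ch}(w)}$, given the types. Hence

$$I_1\le\mathbb E\sum_{u\in\mathrm{ch}(w)}\mathrm{KL}\big(K_u(\sigma_w,\cdot)\|K_u(x_0,\cdot)\big)\le d\log C_1<\infty.$$

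The $\mathcal F_j$ decrease, so $\mathbb E\,\mathrm{KL}(\rho_j\|\rho_{j'})=I_j-I_{j'}$ for $j\le j'$. In particular, $I_j$ decreases to a limit. By Pinsker's inequality, $\mathbb E|\rho_j-\rho_{j'}|(E)\to0$ uniformly in $j'\ge j$.

Put $f_j(x)=\hat b_w^j(x)/\hat b_w^j(x_0)$. By (5),

$$\sup_x\Big|\frac{f_j(x)}{f_{j'}(x)}-1\Big|\le\rho_{j'}(e^\kappa)\int e^\kappa\,d|\rho_j-\rho_{j'}|.$$

The first factor has mean at most $C_1$. By Cauchy–Schwarz, the second has mean at most $(2C_2\,\mathbb E|\rho_j-\rho_{j'}|(E))^{1/2}$. So the product tends to zero in probability, uniformly in $j'\ge j$. ∎

Given $a>0$ and $h$, call $v\in\mathcal W$ *good* if $|v|\le n-2\sqrt n$ and

$$\pi\big(D(b_v^h,b_v)>a\ \big|\ \sigma_v=x\big)\le a\qquad\text{for all }x\in E.$$

The conditional law here is the one given by the kernels $K_w^{b_w}$. The other hidden vertices are *bad*.

**Proposition 6 (Sparsity of Bad Vertices).** *For all $a,\gamma\in(0,1)$ there is $h$ such that, for typical data, every path from the root to a leaf contains at most $\gamma n$ bad vertices.*

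*Proof.* We choose an integer $r$, then $\delta>0$, and finally $h>r$. Call a hidden vertex $w\ne o$ *noisy* if

$$\pi_w^{x_0}\big(D(\hat b_w^j,\hat b_w)>\delta\big)>\delta\quad\text{for some }j\in[h-r:h-1]\text{ with }j<n-|w|.$$

This event depends only on the types and leaves in the subtree of $w$. Under $\mathbb P_{x_0}$, the law of the hidden variables given those data is $\pi_w^{x_0}$. Lemma 5 and Markov's inequality show that $\mathbb P_{x_0}(w\text{ is noisy})\to0$ as $h\to\infty$, uniformly in $n$ and $w$. Since $d\mathbb P_x\le e^{\kappa(\sigma_w)}d\mathbb P_{x_0}$, Cauchy–Schwarz gives, for fixed $r$ and $\delta$,

$$
p_h:=\sup_{n,w,x}\mathbb P_x(w\text{ is noisy})\longrightarrow0\qquad(h\to\infty). \tag{8}
$$

A *side vertex* of a path is a vertex off the path whose parent is on it. Let $v=v_0,v_1,\dots,v_r$ be consecutive vertices of a path, with $|v|\le n-2\sqrt n$. We claim that $v$ is good if no side vertex attached to $v_0,\dots,v_{r-1}$ is noisy. By (6) and (7), we may assume $\operatorname{osc}b_u\le\Lambda$ for all the vertices $u$ involved. Work under $\pi(\cdot\mid\sigma_v=x)$ and put

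$$D_i=D(b_{v_i}^{h-i},b_{v_i}),\qquad \hat D_i=D(\hat b_{v_i}^{h-i},\hat b_{v_i}).$$

Let $\rho$ be the conditional law of $\sigma_{v_r}$ given $\sigma_{v_{r-1}}$ and the variables $h-r$ generations below $v_r$. By (5), $\operatorname{osc}\hat b_{v_r}^{h-r}\le2\log\rho(e^\kappa)$. By Lemma 4(a), $\rho(e^\kappa)$ has mean at most $e^\Lambda C_1$. So, with probability at least $1-a/2$,

$$\hat D_r\le D_*:=e^\Lambda(2e^\Lambda C_1/a)^2.$$

Next let $w$ be a side vertex attached to $v_i$, $i<r$. It is not noisy, so Lemma 4(a) and Cauchy–Schwarz give, for every $x'$,

$$\pi_w^{x'}\big(D(\hat b_w^{h-i-1},\hat b_w)>\delta\big)\le e^\Lambda(e^\Lambda C_2\delta)^{1/2}.$$

Thus, outside an event of probability at most $a/2+dr\,e^\Lambda(e^\Lambda C_2\delta)^{1/2}$, we have $\hat D_r\le D_*$ and

$$1+D_i\le(1+\delta)^d(1+\hat D_{i+1})\quad(0\le i<r),\qquad \hat D_i\le(1-\alpha)D_i\quad(1\le i<r).$$

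The last inequality is Lemma 4(d). Choose $r$ with $(1-\alpha)^{r-1}D_*\le a/2$. For small enough $\delta$, the recursion gives $D_0\le a$ and the exceptional probability is at most $a$. Neither choice involves $h$. This proves the claim.

It follows that a path with $z$ noisy side vertices has at most $2\sqrt n+rz$ bad vertices. Label the possible paths by words in $[1:d]^n$. Condition on a given word being a path, and on the types and variables along it. There are at most $dn$ side vertices, and their subtrees are independent with laws of the form $\mathbb P_x$. Hence

$$\mathbb P\big(z\ge\gamma n/(2r)\big)\le2^{dn}p_h^{\gamma n/(2r)}.$$

By (8), this is at most $(ed)^{-n}$ when $h$ is large. A union bound over the words finishes the proof. ∎

For a pair $(\xi,\zeta)$ with a given reference law, we use the notation $H$ as before. We say that the pair *factorizes with constant* $\omega\ge1$ if

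$$H(\xi,\zeta)\le\omega\,[H(\xi\mid\zeta)+H(\zeta\mid\xi)]$$

for every law $\mu$ of finite relative entropy.

**Lemma 7.** *Suppose that the reference law of $(\xi,\zeta)$ has density $1+g$ with respect to the product of its marginals. Norms of $g$ refer to this product.*

*(a) If $1<q<2$ and $\|g\|_{q/(q-1)}\le q-1$, the pair factorizes with constant $1/(2-q)$.*

*(b) Suppose that $\|g\|_4\le G$, and that the conditional law of $\zeta$ given $\xi$ always dominates $\beta\psi$, where $\beta>0$ and $\psi$ is a fixed probability measure. Then the pair factorizes with constant $3(1+G)/\beta$.*

*Proof.* Let $\mathsf Gf=\mathbb E(f(\zeta)\mid\xi)-\mathbb Ef(\zeta)$ and $q'=q/(q-1)$. We first show that

$$
\|\mathsf G\|_{q\to q'}\le q-1 \tag{9}
$$

implies factorization with constant $1/(2-q)$. The inequality of Ricard and Xu (2016) states that

$$(\mathbb Ef)^2+(q-1)\|f-\mathbb Ef\|_q^2\le\|f\|_q^2\qquad(1<q\le2).$$

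Together with (9) and Cauchy–Schwarz, it gives

$$\mathbb Ef_1(\xi)f_2(\zeta)\le\mathbb Ef_1\,\mathbb Ef_2+(q-1)\|f_1-\mathbb Ef_1\|_q\|f_2-\mathbb Ef_2\|_q\le\|f_1\|_q\|f_2\|_q.$$

Let $f_1^q$ and $f_2^q$ be the relative densities of the marginals of $\mu$. The variational formula for entropy, used as in Carlen and Cordero-Erausquin (2009), yields

$$H(\xi,\zeta)\ge\mathbb E_\mu\log(f_1f_2)-\log\mathbb Ef_1f_2\ge\big(H(\xi)+H(\zeta)\big)/q.$$

By the chain rule, $H(\xi\mid\zeta)+H(\zeta\mid\xi)\ge(2-q)H(\xi,\zeta)$, as required.

Hölder's inequality gives $\|\mathsf G\|_{q\to q'}\le\|g\|_{q'}$, which proves (a).

In (b), write the conditional law as $\beta\psi+(1-\beta)P(\xi,\cdot)$. For centred $f$,

$$\|\mathsf Gf\|_2^2=(1-\beta)^2\operatorname{Var}Pf(\xi)\le(1-\beta)^2\,\mathbb E\,P|f|^2(\xi)\le(1-\beta)\|f\|_2^2.$$

Thus $\|\mathsf G\|_{2\to2}\le1-\beta/2$, while $\|\mathsf G\|_{4/3\to4}\le G$. Put $t=\beta/(2+2G)$ and $q=4/(2+t)$. Riesz–Thorin interpolation gives

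$$\|\mathsf G\|_{q\to q'}\le(1-\beta/2)^{1-t}G^t\le1-\beta/2+tG=1-t\le q-1.$$

So (9) holds, and $1/(2-q)=(2+t)/(2t)\le3(1+G)/\beta$. ∎

*Proof of Theorem 2.* Let $\mathcal W_v$ be the hidden part of the subtree of $v$, and put $Z_v=\mathcal W_v\setminus B_v$. Order $\mathcal W$ depth first, with parents before children. Let $F_v$ be the set of vertices preceding $v$. Define

$$H_v=H(\mathcal W_v\mid F_v),\qquad e_v=H(B_v\mid Z_v\cup F_v).$$

If $Z_v=\emptyset$, then $H_v=e_v$ and we set $\omega_v=1$. Otherwise, suppose that $(\sigma_v,\sigma_{Z_v})$ factorizes with constant $\omega_v$ under every law $\pi(\cdot\mid\sigma_{F_v})$. The chain rule gives

$$H_v\le\omega_v\big[H(v\mid Z_v\cup F_v)+H(Z_v\mid\{v\}\cup F_v)\big]+H(B_v\setminus\{v\}\mid\{v\}\cup Z_v\cup F_v).$$

The first and third entropies add up to $e_v$. The second is at most $H(\mathcal W_v\setminus\{v\}\mid\{v\}\cup F_v)=\sum_{w\in\mathrm{ch}(v)}H_w$. In both cases, therefore,

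$$
H_v\le\omega_v\Big(e_v+\sum_{w\in\mathrm{ch}(v)\cap\mathcal W}H_w\Big). \tag{10}
$$

We now find $\omega_v$ when $Z_v\ne\emptyset$. Let $|v|=i$. Given $\sigma_v=x$, the children have law $\bigotimes_wK_w^{b_w}(x,\cdot)$. By Lemma 4(c), this law dominates $(e^{-2\Lambda_{i+1}}/C_1)^d$ times a fixed probability measure. By Lemma 4(a), its density with respect to any mixture of these laws is at most $\exp(d\Lambda_{i+1}+\sum_w\kappa(\sigma_w))$. Under the mixture, this bound has $L^p$ norm at most $(C_p^{1/p}e^{2\Lambda_{i+1}})^d$.

The vector $\sigma_{Z_v}$ is obtained from $\sigma_{\mathrm{ch}(v)}$ by a Markov kernel. It inherits the minorization, and by Jensen's inequality the density of the pair $(\sigma_v,\sigma_{Z_v})$ satisfies

$$
\|1+g\|_p\le(C_p^{1/p}e^{2\Lambda_{i+1}})^d\qquad(p\ge1). \tag{11}
$$

By Lemma 7(b), we can always take $\log\omega_v\le C(1+\Lambda_{i+1})$, with $C$ independent of $h$.

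Suppose now that $v$ is good. As a function of $x=\sigma_v$, the density $1+g$ is proportional to $b_v^h(x)/b_v(x)$ and has mean one. Hence $|g|\le D(b_v^h,b_v)$, and so

$$\|g\|_p\le a+a^{1/(2p)}\|g\|_{2p}.$$

Define $q$ by $1/(2-q)=e^{\varepsilon/2}$ and let $p=q/(q-1)$. Since $\Lambda_{i+1}\le\Lambda$, (11) lets us choose $a$, independently of $h$, so that $\|g\|_p\le q-1$. By Lemma 7(a), we can take $\omega_v=e^{\varepsilon/2}$ at good vertices.

Take $h$ from Proposition 6. By (6) and (7), along every path from the root,

$$\sum_v\log\omega_v\le\varepsilon n/2+C(1+2dc_0)\gamma n+2Cd\gamma n.$$

This is at most $\varepsilon n$ if $\gamma$ was chosen small enough. Iterating (10), we get

$$\mathrm{KL}(\mu\|\pi)=H_o\le e^{\varepsilon n}\sum_{v\in\mathcal W}e_v.$$

Finally, expand $H(U_j\mid\mathcal W\setminus U_j)$ by the chain rule over the blocks of $U_j$, in depth-first order. The term for $B_v$ is conditioned on a superset of $Z_v\cup F_v$. The set $Z_v\cup F_v$ already contains all hidden neighbours of $B_v$, so this term is at least $e_v$. Thus $\sum_{|v|=j}e_v\le H(U_j\mid\mathcal W\setminus U_j)$, and (4) follows. ∎

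*Proof of Theorem 1.* We use the theorem of Witsenhausen (1975): for independent pairs $(\xi_i,\zeta_i)$, the maximal correlation between the vectors $(\xi_i)$ and $(\zeta_i)$ is the largest of the maximal correlations of the pairs. For $f\in L^2(\Pi)$, put $f_0=\mathbb E(f\mid\sigma)$ and $f_1=f-f_0$.

Given $\sigma$, the pairs (path, grid) on different branches are independent. Each has maximal correlation less than one, by Section 3. There are finitely many types and end states, so

$$
\mathcal E(f)\ge\mathbb E\operatorname{Var}(f\mid T,\sigma)\ge c\,\mathbb E\operatorname{Var}(f\mid\sigma)=c\|f_1\|_2^2. \tag{12}
$$

Next take $h$ from Theorem 2 and condition on $\sigma_{\mathcal W\setminus U_j}$. For a block $B$ of $U_j$, let $T_B$ be the grid on the branches with an end in $B$. The pairs $(\sigma_B,T_B)$ are independent of each other and of the rest of the grid.

Each such pair has maximal correlation less than one. Otherwise, since $\sigma_B$ takes finitely many values, a nonconstant function of $\sigma_B$ would be determined by $T_B$. But with positive probability each of these branches carries at least $|\mathcal S|$ grid points. On such a grid, conditions 1 and 2 allow any two end states to be joined by a path of positive weight (2). So no possible value of $\sigma_B$ is excluded.

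The law of $(\sigma_B,T_B)$ depends only on the local types, the boundary states, and whether $o\in B$. For fixed $h$ there are finitely many possibilities. Hence

$$
\mathcal E(f_0)\ge\mathbb E\operatorname{Var}(f_0\mid T,\sigma_{\mathcal W\setminus U_j})\ge c_h\,\mathbb E\operatorname{Var}(f_0\mid\sigma_{\mathcal W\setminus U_j}). \tag{13}
$$

Apply (4) to $d\mu=(1+t(f_0-\mathbb Ef_0))\,d\pi$, divide by $t^2/2$ and let $t\to0$. With (13), this gives

$$\operatorname{Var}f_0\le e^{\varepsilon n}\sum_j\mathbb E\operatorname{Var}(f_0\mid\sigma_{\mathcal W\setminus U_j})\le ne^{\varepsilon n}\mathcal E(f_0)/c_h.$$

Moreover, $\mathcal E(f_0)\le2\mathcal E(f)+2\|f_1\|_2^2\le C\mathcal E(f)$ by (12). Therefore

$$\operatorname{Var}f=\operatorname{Var}f_0+\|f_1\|_2^2\le C(1+ne^{\varepsilon n}/c_h)\,\mathcal E(f).$$

Since $\varepsilon$ is arbitrary, the theorem follows from (3). ∎

We turn to single-site samplers. For $v\in\mathcal W$, let $P_v$ be a kernel that changes only $\sigma_v$, depends only on the values at $v$ and its neighbours, and preserves the conditional law of $\sigma_v$. A *round* consists of $N$ updates at independent uniformly chosen vertices.

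With each round, draw an independent uniform $j\in[0:n-1]$. Call a block $B$ of $U_j$ *isolated* if each of its vertices is chosen exactly once and no outside neighbour of $B$ is chosen. Updates inside an isolated block commute with all updates outside it, so they may be performed first. Given the boundary values, they compose to a kernel $P_B$ on $E^B$.

**Lemma 8.** *Assume (4). Replace each $P_B$ by a kernel $\tilde P_B$ that preserves the conditional law of $\sigma_B$ and satisfies $\tilde P_B(x,\cdot)\ge\beta\psi$ for all $x$. The kernel and the probability measure $\psi$ may depend on the block, the order of its updates and its boundary values. For large $n$, the modified round multiplies $\mathrm{KL}(\mu\|\pi)$ by at most $1-c_h\beta e^{-\varepsilon n}/n$.*

*Proof.* Write $\tilde P_B=\beta\psi+(1-\beta)P'$. By joint convexity of relative entropy and the data processing inequality, $\tilde P_B$ contracts relative entropy by the factor $1-\beta$.

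Fix $j$ and the chosen vertices. List the blocks of $U_j$ as $B^1,B^2,\dots$ and put $F^i=(\mathcal W\setminus U_j)\cup B^1\cup\dots\cup B^{i-1}$. Then

$$\mathrm{KL}(\mu\|\pi)=H(\mathcal W\setminus U_j\mid\emptyset)+\sum_iH(B^i\mid F^i).$$

Expand the entropy after the block updates in the same way. The first term is unchanged. In the $i$th summand, conditioning on the old values of the earlier blocks instead of their new values gives an upper bound, by convexity. So this summand does not increase, and it is at most $(1-\beta)H(B^i\mid F^i)$ if $B^i$ is isolated. The remaining updates do not increase the entropy.

A block has at most $d^h$ vertices and $d^h+1$ neighbours. For large $N$, it is therefore isolated with probability at least $c_h$. Average over the chosen vertices and $j$, using convexity again. The entropy decreases by at least $c_h\beta n^{-1}\sum_jH(U_j\mid\mathcal W\setminus U_j)$, and (4) completes the proof. ∎

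*Proof of Corollary 3.* Every Gibbs update gives each state probability at least $c$. So Lemma 8 applies with $\tilde P_B=P_B$ and $\beta=c^{d^h}$. A point mass has relative entropy at most $CN$. After $\lceil e^{2\varepsilon n}\rceil$ rounds the entropy is $o(1)$. Apply Pinsker's inequality and rename $\varepsilon$. ∎

The next result shows that Theorem 1 is false for arbitrary data, and that its bound cannot be replaced by a constant.

**Proposition 9.** *Consider the binary tree with unit branches and the MJP on $\{-1,1\}$ that flips at rate $q>0$, with $\nu$ uniform and constant $R>q$. Put $\vartheta=e^{-2q}$ and suppose that $\chi:=\log_2(2\vartheta^2)>0$.*

*(a) If every pair of sibling leaves shows $(1,-1)$, then $\mathrm{Gap}(A)\le CN^{-\chi}$.*

*(b) For typical data, $\mathrm{Gap}(A)\le C(\log N)^{-\chi}$.*

*Proof.* Suppose that $|u|=n-m$ with $m\ge2$, and that all sibling leaves below $u$ show $(1,-1)$. Let $f=\sum_v\sigma_v$, the sum running over the $2^{m-1}$ parents of these leaves. By symmetry, each $b_v$ is constant. So, given $\sigma_u$, the hidden variables below $u$ follow the prior. Conditioning also on one child of $u$ shows that

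$$\operatorname{Var}f\ge(1-\vartheta^2)(2\vartheta)^{2(m-2)}.$$

Let $\xi_v$ be the number of grid points on the branch from $v$ to its leaf $-1$, minus the number on the branch to its leaf $1$. Given $\sigma$, the $\xi_v$ are independent and have bounded variances. The number of true jumps on a branch is Poisson conditioned on its parity, and the virtual jumps have the same mean on both branches. Hence $\mathbb E(\xi_v\mid\sigma)=c_*\sigma_v$, where $c_*=q(\coth q-\tanh q)>0$. Since $\xi_v$ is a function of $T$,

$$\mathcal E(f)\le\mathbb E\Big(f-c_*^{-1}\sum_v\xi_v\Big)^2\le C2^m.$$

Thus $\mathrm{Gap}(A)\le C2^{-\chi m}$. Taking $m=n$ proves (a).

For (b), let $m$ be the largest integer with $((1-\vartheta)/2)^{2^m}\ge e^{-n/2}$. Then $2^m$ is of order $n$. Given $\sigma_{\mathcal W}$, the $2^{n-m}$ subtrees of height $m$ show the required pattern independently, each with probability at least $e^{-n/2}$. The probability that none does is at most $\exp(-2^{n-m}e^{-n/2})=O(e^{-n})$. ∎

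## 5. Continuous Time Bayesian Networks

Now regard the tree of Section 2 as the graph of a CTBN, with arrows from parents to children. Each node $v$ carries a process $X_v$ on a fixed interval $[0,\tau]$, with values in $\mathcal S$. The type of $v$ specifies initial probabilities $\nu_v(z;s)$, intensities $Q_v(z;s,s')$ and instrumental intensities $R_v(t,z;s)$. Here $z$ is the current state of the parent. For the root, $z$ is held at a fixed value. We assume:

1. All $\nu_v(z;s)$ are positive.
2. The set of transitions with $Q_v(z;s,s')>0$ is irreducible and does not depend on $z$.
3. $Q_v(z;s)\le(1-\eta)R_v(t,z;s)$ and $R_v(t,z;s)\le r^{\max}$, where $\eta>0$ and $Q_v(z;s)=\sum_{s'\ne s}Q_v(z;s,s')$.

The trajectories of the leaves are observed, and $\Pi$ is the posterior of $X=X_{\mathcal W}$.

Let $E$ be the set of right-continuous step paths on $[0,\tau]$, and let $J(x)$ be the number of jumps of $x$. Let $\lambda$ be counting measure on the sequence of visited states times Lebesgue measure on the ordered jump times. A path is *admissible* at $v$ if it uses only the transitions allowed there. Given the path $x$ of its parent, $X_v$ has density

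$$k_v(x,y)=\nu_v(x(0);y(0))\prod_{t:\,y(t-)\ne y(t)}Q_v\big(x(t);y(t-),y(t)\big)\,\exp\Big[-\int_0^\tau Q_v(x(t);y(t))\,dt\Big].$$

This vanishes unless $y$ is admissible, in which case

$$
|\log k_v(x,y)|\le C(1+J(y)). \tag{14}
$$

Under $K_v(x,\cdot)$, the number of jumps is stochastically dominated by a Poisson variable with mean $r^{\max}\tau$. So (1) holds with $\kappa=2C(1+J)$, and Theorem 2 applies with $\sigma_v=X_v$ and $\pi=\Pi$.

> **Algorithm 2** (random scan version of the sampler of Rao and Teh, 2013).
>
> Choose $v\in\mathcal W$ uniformly. Evaluate $Q_v$ and $R_v$ along the path of its parent.
>
> **(V)** Sample a Poisson process $V$ with intensity $R_v-Q_v$ along $X_v$. Let $T$ be the union of $V$ and the jump times of $X_v$.
>
> **(S)** Replace $X_v$ by a path $y$ with jump times in $T$, chosen with probability proportional to
> $$\nu_v(X_{\mathrm{pa}(v)}(0);y(0))\;w(y,T)\prod_{u\in\mathrm{ch}(v)}k_u(y,X_u), \tag{15}$$
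> where $w$ is given by (2).

Each update preserves the conditional law of $X_v$ given the other paths. In this section $A$ is the kernel of Algorithm 2.

**Theorem 10.** *Under assumptions 1–3 of this section, for every $\varepsilon>0$ there is $\theta<\infty$ such that the following holds for typical data. For every admissible initial configuration $X$ and every $m\ge0$,*

$$\|A^m(X,\cdot)-\Pi\|_{\mathrm{tv}}\le4\exp\Big(\theta\max_{v\in\mathcal W}J(X_v)-\frac m{Ne^{\varepsilon n}}\Big).$$

The new difficulty is that an update can be ineffective when a node or its children have many jumps. Miasojedow and Niemiro (2016b) showed that a node with the largest number of jumps tends to lose some. We need a local, exponential form of their observation.

**Lemma 11.** *Let $X_v'$ be the result of an update at $v$. Put $J=J(X_v)$ and $J_{\mathrm{ch}}=\sum_{u\in\mathrm{ch}(v)}J(X_u)$. Let $\theta\ge1$ and $\Gamma=\exp(r^{\max}\tau(e^\theta-1))$.*

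*(a) The path $X'_v$ equals any given constant path with probability at least $e^{-C(1+J+J_{\mathrm{ch}})}$.*

*(b) $\mathbb Ee^{\theta J(X'_v)}\le\Gamma e^{\theta J}$.*

*(c) If $J\ge|\mathcal S|$ and $J_{\mathrm{ch}}\le2dJ$, then $\mathbb Ee^{\theta J(X'_v)}\le\Gamma e^{\theta J-cJ}$.*

*Proof.* The nonzero factors $\tilde Q$ in (2) are bounded above and away from zero. They include all the diagonal ones.

We have $V=\emptyset$ with probability at least $e^{-r^{\max}\tau}$. There are then at most $|\mathcal S|^{J+1}$ admissible candidates, and their weights (15) agree within a factor $e^{C(1+J+J_{\mathrm{ch}})}$. This proves (a). Part (b) follows from $J(X_v')\le J+|V|$.

For (c), fix $T$ and put $l=|\mathcal S|$. Form $\lfloor J/l\rfloor\ge J/(2l)$ disjoint groups of $l$ consecutive points of $T$. The *span* of a group with first point $t$ and last point $t'$ is $[t,t')$. At most $J/(4l)$ spans contain more than $8dl$ jumps of the children. Call the other groups *light*. There are at least $J/(4l)$ of them.

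Condition on the new path outside the span of a light group. There are at most $l^l$ admissible completions, and their weights agree within a constant factor. By irreducibility, one of them joins the states before and after the span in at most $l-1$ jumps. It leaves a point of the group virtual. So the group contains a virtual jump with conditional probability at least some $c'>0$.

The conditioning determines which of the other groups contain virtual jumps. Hence the number of virtual jumps dominates a binomial variable with parameters $\lceil J/(4l)\rceil$ and $c'$. As $e^{-\theta}\le1/2$, we obtain

$$\mathbb E\big(e^{\theta J(X'_v)}\mid T\big)\le e^{\theta(J+|V|)}(1-c'/2)^{J/(4l)}.$$

Averaging over $V$ proves (c). ∎

Put $\Phi(X)=\sum_{v\in\mathcal W}e^{\theta J(X_v)}$ and $\Theta=(3d)^n$.

**Proposition 12 (Drift Condition).** *For every $\theta\ge1$, for typical data,*

$$\sum_{u\in\mathcal O}e^{\theta J(X_u)}\le\Theta\qquad\text{and}\qquad A\Phi\le\Big(1-\frac1{2N}\Big)\Phi+\frac\Theta N.$$

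*Proof.* The sum over $\mathcal O$ has prior mean at most $\Gamma d^n$, so Markov's inequality gives the first assertion.

Choose $j_0\ge|\mathcal S|$ with $\Gamma e^{-cj_0}\le1/4$ and $\Gamma e^{-j_0}\le1/4$, where $c$ is from Lemma 11(c). We claim that

$$\mathbb Ee^{\theta J(X'_v)}\le\tfrac14e^{\theta J(X_v)}+\tfrac14\sum_{u\in\mathrm{ch}(v)}e^{\theta J(X_u)}+\Gamma e^{\theta j_0}.$$

If $J<j_0$, this follows from Lemma 11(b). If $J\ge j_0$ and $J_{\mathrm{ch}}\le2dJ$, it follows from Lemma 11(c). In the remaining case some child has more than $2J\ge J+j_0$ jumps, and Lemma 11(b) applies again.

Each node has at most one parent, so averaging over $v$ gives

$$A\Phi\le\Big(1-\frac1N\Big)\Phi+\frac1N\Big(\frac\Phi2+\frac\Theta4+N\Gamma e^{\theta j_0}\Big).$$

For large $n$ we have $N\Gamma e^{\theta j_0}\le\Theta/2$. ∎

Iterating the drift condition, we get

$$
A^m\Phi\le e^{-m/(2N)}\Phi+2\Theta,\qquad \Pi(\Phi)\le2\Theta. \tag{16}
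$$

The second bound follows from the first by applying invariance to truncations of $\Phi$ and letting $m\to\infty$. The next proposition takes the place of a small set condition.

**Proposition 13 (Mixing from a Level Set).** *Let $0<\varepsilon\le1/4$, $m_1=N\lceil e^{2\varepsilon n}\rceil$ and $m_0=m_1+N\lceil e^{3\varepsilon n}\rceil$. There is $\theta\ge1$ such that, for typical data,*

$$\|A^{m_0}(X,\cdot)-\Pi\|_{\mathrm{tv}}\le1/8\qquad\text{for all admissible }X\text{ with }\Phi(X)\le64\Theta.$$

*Proof.* Take $h$ from Theorem 2 and put $M=\lceil10\theta^{-1}\log\Theta\rceil$. Call a path *moderate* if it has at most $M$ jumps, and a configuration moderate if all its paths are. By Proposition 12, the observed paths are moderate.

Fix $s^*\in\mathcal S$. For a block $B$, let $x^*$ be the configuration on $B$ with all paths identically $s^*$. Suppose that the paths on $B$ and its boundary are moderate. By Lemma 11(a), updating each node of $B$ once, in any order, produces $x^*$ with probability at least $e^{-Cd^h(1+M)}$. We choose $\theta$ so large that, for large $n$,

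$$
e^{-Cd^h(1+M)}\ge2e^{-\varepsilon n}. \tag{17}
$$

Start the chain from $X$ with $\Phi(X)\le64\Theta$. By (16) and Markov's inequality, it fails to be moderate at a given time with probability at most $66\Theta^{-9}$. Since $m_0\le\Theta$, it stays moderate up to time $m_0$ with probability $1-o(1)$. Here and below, $o(1)$ is uniform in $X$ and in the typical data.

*The first $m_1$ steps make the entropy finite.* While the chain is moderate, each step turns the path at a given node into a constant with probability at least $e^{-\varepsilon n}/N$. Let $\mathcal R$ be the event that the chain stays moderate up to time $m_1$ and that every node is reset in this way by then. We have

$$\mathbb P(\mathcal R)\ge1-o(1)-N\exp(-e^{\varepsilon n})=1-o(1).$$

Generate the virtual jumps by thinning independent Poisson processes of rate $r^{\max}$, one for each step and node. Their unions over the first $m_1$ steps are independent Poisson processes of rate $m_1r^{\max}$, one for each node. On $\mathcal R$, all jump times at time $m_1$ belong to these processes.

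The probability of landing in a given set of configurations, on $\mathcal R$, is at most the expected number of its elements whose jump times belong to these processes. So the law at time $m_1$, restricted to $\mathcal R$, has density at most $\prod_v(m_1r^{\max})^{J(x_v)}$ with respect to $\lambda^{\otimes\mathcal W}$.

By (14), $\Pi$ has density at least $e^{-CN(1+M)}$ on admissible moderate configurations. Let $\mu_0$ be the law at time $m_1$ conditioned on $\mathcal R$. Then

$$\mathrm{KL}(\mu_0\|\Pi)\le CN(1+M)\log m_1\le\Theta.$$

*The remaining steps contract the entropy.* We construct the kernels $\tilde P_B$ for Lemma 8. Let $\Pi_B$ be the conditional law on an isolated block $B$, given its boundary. If the boundary is not moderate, let $\tilde P_B$ sample exactly from $\Pi_B$.

Otherwise, let $\mathcal N$ be the set of configurations on $B$ that are not moderate, and put $\delta=\Pi_B(\mathcal N)/\Pi_B(\{x^*\})$. Consider the prior law on $B$, given the path of the parent of its top vertex. It gives $x^*$ mass at least $e^{-Cd^h}$, and gives $\mathcal N$ mass at most $d^h(r^{\max}\tau)^M/M!$. By (14), the likelihood of the lower boundary lies between $e^{-Cd^h(1+M)}$ and $e^{Cd^h(1+M)}$. Since $M$ is of order $n$,

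$$\delta\le e^{Cd^h(1+M)}/M!\le\Theta^{-2}$$

for large $n$. Define a preliminary move as follows:

- From $\mathcal N$, go to $x^*$.
- From $x^*$, go with probability $\delta$ to a sample from $\Pi_B(\cdot\mid\mathcal N)$.
- In all other cases, stay.

This move preserves $\Pi_B$. Let $\tilde P_B$ be this move followed by $P_B$. By (17), $\tilde P_B(x,\{x^*\})\ge e^{-\varepsilon n}$ for every admissible $x$.

By Lemma 8, after $\lceil e^{3\varepsilon n}\rceil$ modified rounds started from $\mu_0$, the relative entropy is at most

$$\Theta\exp(-c_he^{\varepsilon n}/n)=o(1).$$

From a moderate configuration, a modified round and an ordinary round can be coupled to agree except with probability $N\Theta^{-2}$. The ordinary chain stays moderate with probability $1-o(1)$, also conditionally on $\mathcal R$. So the two chains agree up to time $m_0$ with probability $1-o(1)$. Pinsker's inequality completes the proof. ∎

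*Proof of Theorem 10.* We use a weighted distance in the manner of Hairer and Mattingly (2011). Take $\theta$ and $m_0$ from Proposition 13. Put

$$u(x,y)=\frac{\Phi(x)+\Phi(y)}{32\Theta},\qquad \varrho(x,y)=\mathbb I(x\ne y)\,\big(1+u(x,y)\big).$$

For $x\ne y$, couple $A^{m_0}(x,\cdot)$ and $A^{m_0}(y,\cdot)$ maximally. By (16), $A^{m_0}\Phi\le\Phi/8+2\Theta$. So the expected value of $\varrho$ after the coupled step is at most

$$\|A^{m_0}(x,\cdot)-A^{m_0}(y,\cdot)\|_{\mathrm{tv}}+(1+u)/8,\qquad u=u(x,y).$$

If $u\le2$, the first term is at most $1/4$ by Proposition 13. If $u>2$, it is at most $1\le3(1+u)/8$. In both cases the sum is at most $\varrho(x,y)/2$.

Iterate, with the second chain started from $\Pi$. Using $\Pi(\Phi)\le2\Theta$ and $N\le\Theta$, we obtain

$$\|A^m(X,\cdot)-\Pi\|_{\mathrm{tv}}\le2^{-\lfloor m/m_0\rfloor}\Big(1+\frac{\Phi(X)+2\Theta}{32\Theta}\Big)\le4\cdot2^{-m/m_0}e^{\theta\max_vJ(X_v)}.$$

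For large $n$, $m_0\le Ne^{4\varepsilon n}\log2$. Renaming $\varepsilon$ proves the theorem. ∎

**Remark 14.** The exponent one in the mixing time $N^{1+o(1)}$ is optimal. If every initial path has a jump at $\tau/2$, the law of the chain is singular with respect to $\Pi$ during the first $N-1$ steps.

**Remark 15.** Typical data are needed for CTBNs too. Take the binary tree, $\mathcal S=\{-1,1\}$, intensities invariant under a change of all signs, and $\nu_v(z;s)=(1+\vartheta zs)/2$ with $2^{-1/2}<\vartheta<1$. Suppose that each pair of sibling leaves is observed to stay at $(1,-1)$. The likelihood is then constant, so $\Pi$ is the prior. The function $\sum_{|v|=n-1}X_v(0)$ changes by at most $2$ in one step. As in Proposition 9, its variance is at least $c(2\vartheta)^{2n}$. The spectral gap of Algorithm 2 is therefore at most $CN^{-1-\chi}$, where $\chi=\log_2(2\vartheta^2)>0$.

## References

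Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields* **131**, 311–340.

Blanca, A., Chen, Z., Štefankovič, D. and Vigoda, E. (2020). The Swendsen–Wang dynamics on trees. arXiv:2007.08068.

Caputo, P. and Parisi, D. (2021). Block factorization of the relative entropy via spatial mixing. *Comm. Math. Phys.* **388**, 793–818.

Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* **19**, 373–405.

Chen, Z., Galanis, A., Goldberg, L. A., Mifsud, X., Smolarova, P. and Zhang, X. (2026). Fast mixing for low-temperature Potts models via Poisson trees. arXiv:2607.29495.

Ding, J., Lubetzky, E. and Peres, Y. (2010). Mixing time of critical Ising model on trees is polynomial in the height. *Comm. Math. Phys.* **295**, 161–207.

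Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* **10**, 410–433.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

Irvahn, J. and Minin, V. N. (2014). Phylogenetic stochastic mapping without matrix exponentiation. arXiv:1403.5040.

Martinelli, F., Sinclair, A. and Weitz, D. (2004). Glauber dynamics on trees: boundary conditions and mixing time. *Comm. Math. Phys.* **250**, 301–334.

Miasojedow, B. and Niemiro, W. (2016a). Geometric ergodicity of Rao and Teh's algorithm for homogeneous Markov jump processes. *Statist. Probab. Lett.* **113**, 1–6.

Miasojedow, B. and Niemiro, W. (2016b). Geometric ergodicity of Rao and Teh's algorithm for Markov jump processes and CTBNs. arXiv:1606.08160.

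Nodelman, U., Shelton, C. R. and Koller, D. (2002). Continuous time Bayesian networks. In *Proc. 18th Conference on Uncertainty in Artificial Intelligence*, 378–387.

Rao, V. and Teh, Y. W. (2012). MCMC for continuous-time discrete-state systems. In *Advances in Neural Information Processing Systems*, 701–709.

Rao, V. and Teh, Y. W. (2013). Fast MCMC sampling for Markov jump processes and extensions. *J. Mach. Learn. Res.* **14**. arXiv:1208.4818.

Ricard, É. and Xu, Q. (2016). A noncommutative martingale convexity inequality. *Ann. Probab.* **44**, 867–882.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2**, 13–25.

Roberts, G. O. and Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.* **38A**, 37–41.

Sly, A. and Zhang, Y. (2017). The Glauber dynamics of colorings on trees is rapidly mixing throughout the nonreconstruction regime. *Ann. Appl. Probab.* **27**, 2646–2674.

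Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28**, 100–113.

Zhang, B. and Rao, V. (2021). Efficient parameter sampling for Markov jump processes. *J. Comput. Graph. Statist.* **30**, 25–42.
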